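# A Direct Convergence Proof for Imitation Learning with a Value-Based Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice with a *value-based prior* estimates a mentor's policy by maximizing the log likelihood of the mentor's demonstrations plus a multiple of the policy's value. Syed and Schapire proposed to do this one time step at a time. Their main theorem says that the method converges to a stationary point. Its proof uses Zangwill's convergence theorem and Hogan's results on point-to-set maps, and assumes that every iterate gives every action positive probability. We give a short proof that uses only an inequality for the logarithm and Bellman's equations. It also replaces the positivity assumption with a weaker one, which can always be met by breaking ties appropriately. A separate corollary goes beyond the conclusion of Zangwill's theorem and gives convergence to a single point.

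## 1 Introduction

There are two common ways to show that an ascent algorithm approaches stationary points. One is to treat the algorithm as a *point-to-set map*, and to prove that this map is closed and makes strict progress from every nonstationary point. The other is to show that a small gain in the objective forces a small step, so that each update remains nearly optimal after the others have been made.

Syed and Schapire [10] took the first route for their imitation learning algorithm. The second is more elementary, but here it appears to be blocked. Their objective has no curvature in the probability of an action that the mentor never took. Probability can therefore move freely between equally good unobserved actions, and the steps need not become small.

In this paper, we show that small steps are not needed. The algorithm sweeps forward in time, so each update already uses the state probabilities that will hold at the end of the sweep. Only its $Q$ values are out of date. And moving probability between equally good actions does not change any $Q$ value.

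We first discuss earlier analyses and fix notation. We then describe the algorithm and prove the theorem, in Section 4.2. We close with two examples that explain the form of its statement.

## 2 Related Work

The proof sketched for Theorem 4.1 of [10] assumes that every update lies in the interior of the set of policies. It checks the four hypotheses of Zangwill's theorem [15] for the map defined by a full cycle of updates, obtaining closedness from two results of Hogan [4]. As in Wu's analysis of EM [13], the resulting guarantee is that every limit point of the end-of-cycle iterates is stationary. Vaida [12] discusses the difference between this and convergence to a single point. Our comparisons refer to the printed sketch, as we have not seen the supplement to [10].

Many authors have studied alternating maximization in general (see Peng and Vidal [8] for a review), and Powell [9] showed that it can fail. Grippo and Sciandrone [3] and Tseng [11] proved convergence under hypotheses such as pseudoconcavity, or uniqueness of the maximizer in all but two blocks. Our objective need not satisfy these.

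The closest argument to ours is that of Xu and Yin [14], who treat exact updates of strongly concave blocks. Our Steps 1 and 3 follow the same standard pattern, and Step 2 takes the place of the missing strong concavity. The identity that opens Step 2 is familiar from analyses of policy improvement, such as that of Kakade and Langford [5]. The corollary in Section 4.3 uses the technique of Absil *et al* [1] and Attouch and Bolte [2].

## 3 Problem Formulation

We are given an MDP with finite sets of states and actions, times $t=0,\dots,H$, an initial distribution, transition probabilities $\theta^t_{sas'}$, real rewards $R(s)$, and a discount $\gamma\in(0,1]$. A policy $\pi$ takes action $a$ in state $s$ at time $t$ with probability $\pi^t_{sa}$. The set $\Omega$ of policies is a product of simplices. The available actions may depend on the state, so the reduction used in [10] for unknown transition probabilities is also covered.

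Let $K_{sat}$ count the demonstrations that take action $a$ in state $s$ at time $t$. We call $a$ *observed* at $(s,t)$ if $K_{sat}\ge1$, and *unobserved* otherwise. For $\alpha\ge0$, the objective is

$$L(\pi)=\sum_{t,s,a}K_{sat}\log\pi^t_{sa}+\alpha\,E\Big[\sum_{t=0}^H\gamma^tR(s_t)\,\Big|\,\pi\Big].$$

Terms $K\log\pi$ and $K/\pi$ are read as zero when $K=0$. Define the usual values and weights by $Q^H_{sa}=R(s)$ and

$$V^t_s=\sum_a\pi^t_{sa}Q^t_{sa},\qquad Q^{t-1}_{sa}=R(s)+\gamma\sum_{s'}\theta^{t-1}_{sas'}V^t_{s'},\qquad w^t_s=\alpha\gamma^t\Pr[s_t=s\mid\pi].$$

Note that $w^t$ depends only on the policy before time $t$, and $Q^t$ only on the policy after time $t$. Conditioning on $(s_t,a_t)$ shows that, as a function of the block $\pi^t=(\pi^t_{sa})_{sa}$ alone,

$$L=\text{constant}+\sum_{s,a}\big(K_{sat}\log\pi^t_{sa}+w^t_sQ^t_{sa}\,\pi^t_{sa}\big).\tag{1}$$

From now on we drop the indices $t,s,a$ when they are clear. By (1), the derivative of $L$ at $\pi$ toward another policy $\sigma$ is

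$$DL(\pi;\sigma)=\sum_{t,s,a}\Big(\frac K\pi+wQ\Big)(\sigma-\pi).\tag{2}$$

A policy $\pi$ is *stationary* if $L(\pi)$ is finite and $DL(\pi;\sigma)\le0$ for all $\sigma\in\Omega$.

## 4 Algorithm and Analysis

We study the algorithm of [10], run indefinitely.

---

**Algorithm 1** Alternating maximization.

Start from any $\pi_0$ with $L(\pi_0)$ finite.
**for** $n=1,2,\dots$ **do**
  For $t=0,\dots,H$ in order, replace the block $\pi^t$ by a maximizer of $L$ over that block.
  Call the resulting policy $\pi_n$.

---

A subscript $n$ denotes evaluation at $\pi_n$. When block $t$ is updated in cycle $n$, the earlier blocks are new and the later blocks are old. The update therefore maximizes (1) with coefficients $w_nQ_{n-1}$. Its first-order condition is that, for every policy $\sigma$,

$$\sum_{s,a}\Big(\frac K{\pi_n}+w_nQ_{n-1}\Big)(\sigma-\pi_n)\le0.\tag{3}$$

Equality holds if $\sigma$ uses only actions that $\pi_n$ uses, since we can then move away from $\sigma$ as well as toward it.

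### 4.1 When some actions are unobserved

Call a pair $(s,t)$ *live* if $w^t_s>0$ for some policy, or equivalently for every policy with all entries positive. Every possible successor of a live pair is live. Call a run *greedy* if, for all $n\ge1$ and at every live pair, any unobserved action used by $\pi_n$ maximizes $Q_{n-1}$ over the actions at that pair.

This condition is automatic wherever $w_n>0$, since otherwise we could increase (1) by moving that action's probability to a better action. In particular, **every run satisfying the interior assumption of [10] is greedy**, because that assumption says that all entries of each $\pi_n$ are positive.

Where $w_n=0$ and some action is observed, a maximizer uses no unobserved action. So the condition matters only at pairs with no weight and no data. There every choice is a maximizer, and we can simply pick an action with the largest $Q$ value.

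### 4.2 Analysis

**Theorem 4.1.** *In any greedy run of Algorithm 1, and in particular in any interior run, $L_n$ converges to a finite limit $L^*$, and every limit point of $(\pi_n)$ is a stationary point of $L$ with value $L^*$.*

*Proof.* The sequence $L_n$ is nondecreasing and bounded above, so it has a limit $L^*$, and

$$\epsilon_n\triangleq\sqrt{2(L_n-L_{n-1})}\to0.$$

The iterates stay in the compact set $\{L\ge L_0\}$. On this set the observed actions have positive probability, so $L$ and $DL$ are continuous. We write $C$ for constants that do not depend on $n$.

**Step 1: Bound the change in the observed probabilities.** Since $\log''\le-1$ on $(0,1]$,

$$\log y-\log x\ge\frac{y-x}{y}+\frac{(y-x)^2}{2}\qquad\text{for }x,y\in(0,1].$$

So by (1), the update of block $t$ in cycle $n$ increases $L$ by at least

$$\sum_{s,a}\Big(\frac K{\pi_n}+w_nQ_{n-1}\Big)(\pi_n-\pi_{n-1})+\frac12\sum_{s,a}K(\pi_n-\pi_{n-1})^2.$$

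The first sum is nonnegative by (3), and the whole cycle gains only $\epsilon_n^2/2$. Hence

$$|\pi_n-\pi_{n-1}|\le\epsilon_n\qquad\text{for every observed action.}\tag{4}$$

**Step 2: Bound the change in the $Q$ values.** Let $q^t_n$ be the largest value of $|Q_n-Q_{n-1}|$ over all actions at live pairs with time $t$, or zero if there are none. Fix $n\ge2$ and a live pair $(s,t)$, and let $M=\max_aQ_{n-1}$ there. Since both policies sum to one,

$$V_n-V_{n-1}=\sum_a\pi_n(Q_n-Q_{n-1})+\sum_a(\pi_n-\pi_{n-1})(Q_{n-1}-M).$$

The first sum has size at most $q^t_n$. In each term of the second sum, both factors are bounded and one of them is small:

- If $a$ is observed, or is used by neither policy, the first factor has size at most $\epsilon_n$.
- Otherwise, by greediness, $a$ maximizes $Q_{n-1}$ or $Q_{n-2}$, so the second factor has size at most $2q^t_{n-1}$.

Successors of live pairs are live, so Bellman's equations give

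$$q^{t-1}_n\le C\big(\epsilon_n+q^t_n+q^t_{n-1}\big).\tag{5}$$

Since $q^H_n=0$, backward induction on $t$ shows that $q^t_n\to0$ for every $t$.

**Step 3: Take the limit.** Summing (3) over $t$ and comparing with (2) gives, for every policy $\sigma$,

$$DL(\pi_n;\sigma)\le\sum_{t,s,a}w_n(Q_n-Q_{n-1})(\sigma-\pi_n).\tag{6}$$

The weights are bounded and vanish outside the live pairs, so the right side tends to zero by Step 2. By continuity, every limit point $\pi^*$ has $DL(\pi^*;\sigma)\le0$ and $L(\pi^*)=L^*$. $\square$

By compactness, the distance from $\pi_n$ to the set of stationary points tends to zero. In an interior run (6) is an equality, so all the derivatives $DL(\pi^*;\sigma)$ vanish, even if $\pi^*$ is on the boundary of $\Omega$.

### 4.3 Convergence to a single point

Theorem 4.1 contains the full conclusion of the Zangwill argument in [10]. To go further and obtain a single limit, we use one classical fact, the *Łojasiewicz inequality* [7]: if $f$ is real analytic near a point $z$ of a Euclidean space, then there are $\beta\in(0,1)$ and $C$ such that $|f(x)-f(z)|^\beta\le C\|\nabla f(x)\|$ for all $x$ near $z$.

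**Corollary 4.2.** *In any greedy run, the probability of every observed action converges. Suppose also that, at each $(s,t)$, the remaining probability is divided among the unobserved actions in proportions that do not depend on $n$. Then the entire sequence of estimates, including those in mid-cycle, converges to one stationary point.*

The extra hypothesis holds in every interior run of the update procedure in Section 4.2 of [10]. That procedure uses at most one unobserved action at each pair, so its output is interior only if there is at most one.

*Proof.* Let $r_n=L^*-L_n$. For $n>H$, let $\bar\epsilon_n$ be the average of $\epsilon_{n-H},\dots,\epsilon_n$. Unrolling (5) gives $q^t_n\le C\bar\epsilon_n$ for all $t$.

Let $F_n$ be the smallest face of $\Omega$ containing $\pi_n$. Then (6) is an equality for $\sigma\in F_n$, so the gradient of $L$ along $F_n$ at $\pi_n$ has norm at most $C\bar\epsilon_n$.

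For each of the finitely many faces $F$, the limit points of the iterates with $F_n=F$ form a compact set. On this set $L=L^*$, and near it $L$ is analytic on the affine hull of $F$. Cover the set by finitely many neighborhoods on which the Łojasiewicz inequality holds, and let $\beta$ be the largest exponent used for any face. Since $r_n\to0$, we obtain $r_n^\beta\le C\bar\epsilon_n$ for all large $n$.

Now put $u_n=r_n^{1-\beta}-r_{n+1}^{1-\beta}$. By concavity of $x^{1-\beta}$,

$$\epsilon_{n+1}^2=2(r_n-r_{n+1})\le\frac{2}{1-\beta}\,r_n^\beta u_n\le C\bar\epsilon_nu_n,$$

and hence $2\epsilon_{n+1}\le\bar\epsilon_n+Cu_n$ for large $n$. The $u_n$ telescope, so the partial sums $S_N=\sum_{n\le N}\epsilon_n$ satisfy $2S_{N+1}\le S_N+C$, and are therefore bounded. By (4), every observed probability converges.

Under the extra hypothesis the other probabilities are fixed affine functions of these, so $\pi_n$ converges. Its limit is stationary by Theorem 4.1. A mid-cycle estimate consists of blocks of $\pi_{n-1}$ and $\pi_n$, so it has the same limit. $\square$

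## 5 Examples

Two small environments show that neither of our conditions on ties can simply be dropped. Both have two actions, $H=3$ and $\gamma=1$. To *stop with reward $c$* means to move to a state with reward $c$, and from there to an absorbing state. All other rewards are zero.

### 5.1 Ties in the interior

Let $\alpha=6$, and start at $x$ or $x'$ with equal probability. From $x'$, all actions lead to $y'$ and then to $z$. Action 1 leads from $x$ to $y$ and from $y$ to $z$, while action 2 at $x$ or $y$ stops with reward $1/2$. At $z$, actions 1 and 2 stop with rewards 1 and 0, respectively. There are two demonstrations, both starting at $x'$. Both take action 2 at $z$, and they take opposite actions at all other times.

Let $p,q,r$ be the probabilities of action 1 at $(x,0)$, $(y,1)$ and $(z,2)$. Keep the policy uniform elsewhere, which is always optimal. Then

$$L=2\log(1-r)+3(1+pq)\big(r-\tfrac12\big)+\text{constant}.$$

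When $r=1/2$, all values of $p$ and $q$ are maximizers, and $\partial L/\partial r=3pq-1$. So there is an interior run whose cycles end alternately at $(p,q,r)=(\frac12,\frac23,\frac12)$ and $(\frac23,\frac12,\frac12)$. Both points are stationary, as Theorem 4.1 requires. But the run has no single limit, and it keeps passing through the nonstationary point $(\frac23,\frac23,\frac12)$ in mid-cycle. With arbitrary ties, the theorem must therefore be about limit points of end-of-cycle iterates.

A cycle started at $(\frac23,\frac23,\frac12)$ can also end at $(\frac12,\frac23,\frac12)$ with no gain in $L$. So the strict progress condition (c) in the sketch of [10] can fail when there are ties. Our proof does not use it.

### 5.2 Ties on the boundary

Let $\alpha=1$, and take no demonstrations. From the start state, action $i\in\{1,2\}$ leads to $x_i$. At $x_i$ one can stop with reward 0 or continue to $y_i$. At $y_i$ one can stop with reward 0 or with reward 1.

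Let $\sigma_i$ be the policy that goes to $x_i$, stops at both $x_1$ and $x_2$, and takes reward 1 only at $y_i$. It has value 0. It is not stationary, since continuing at $x_i$ would earn 1.

A cycle can turn $\sigma_1$ into $\sigma_2$. At time 0 the two actions tie. At time 1 they tie at $x_2$, and $x_1$ is not reached. At time 2 neither $y_1$ nor $y_2$ is reached, so any choice is a maximizer. By symmetry, a run that is not greedy can alternate between these two nonstationary policies forever.

## 6 Summary and Future Work

We have proved the convergence theorem of Syed and Schapire in three elementary steps. The likelihood controls the change in the observed probabilities, Bellman's equations pass this control to the $Q$ values, and the optimality condition for each update then becomes stationarity in the limit. The proof needs no point-to-set maps, unique maximizers or interior iterates.

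Two questions remain. Our constants can grow exponentially with $H$ when (5) is unrolled, and it would be useful to know whether this is necessary. We also do not know whether the unobserved probabilities must converge in a boundary run that breaks ties between $Q$ values by a fixed ordering of the actions.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16, 2005.

[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116, 2009.

[3] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss-Seidel method under convex constraints. *Operations Research Letters*, 26, 2000.

[4] W. W. Hogan. Point-to-set maps in mathematical programming. *SIAM Review*, 15, 1973.

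[5] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[6] U. Syed. *Reinforcement Learning Without Rewards*. PhD thesis, Princeton University, 2010. (Background; not used above.)

[7] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS, 1963.

[8] L. Peng and R. Vidal. Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples. arXiv:2305.14744, 2023.

[9] M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4, 1973.

[10] U. Syed and R. E. Schapire. Imitation learning with a value-based prior. In *UAI*, 2007. arXiv:1206.5290.

[11] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109, 2001.

[12] F. Vaida. Parameter convergence for EM and MM algorithms. *Statistica Sinica*, 15, 2005.

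[13] C. F. J. Wu. On the convergence properties of the EM algorithm. *Annals of Statistics*, 11, 1983.

[14] Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences*, 6, 2013.

[15] W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.
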